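# A Short Proof of the CECE Regret Bound for Contextual Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic control in which each trajectory is generated by one of $K$ unknown Markov decision processes. The main theorem of Hallak, Di Castro and Mannor (2015) bounds the regret of their Cluster-Explore-Classify-Exploit (CECE) scheme in terms of guarantees for its modules. We give a proof in two lines of inequalities, with no case analysis and no auxiliary lemma. It applies to arbitrary bounded stopping times. It yields the published bound, with the same constants, whenever success does not shorten the expected exploitation phase, and in particular for fixed lengths. Without this condition the published bound is false, while ours remains valid and can hold with equality. We also give a complete analysis of a modified concrete instance of CECE.

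## 1. Introduction

A Markov Decision Process (MDP) describes an environment with a single transition law. When episodes come from different users or patients, the law may depend on a hidden *context* that stays fixed during each episode. Hallak, Di Castro and Mannor (2015), henceforth HDM, call this model a Contextual MDP (CMDP). Their CECE scheme estimates the possible laws from past trajectories, identifies the current one, and then exploits it.

### 1.1 Motivation for a Direct Proof

Theorem 1 of HDM has one term for each of three outcomes: clustering fails, classification fails, or both succeed. HDM say that it follows by combining their assumptions, and do not write out the argument. Following the three outcomes takes some care, because the assumptions only bound their probabilities, and the phase lengths may depend on which outcome occurs.

We count instead what the learner *saves* relative to the worst possible regret. The saving is never negative, so all failures can be discarded at once and only the event of success is examined. This also exposes a condition on the stopping times that the published statement omits. We show that the condition cannot be removed.

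### 1.2 Related Literature

The model, the scheme, Assumptions 1–3 and the target bound are due to HDM. We know of no later written proof of that bound. Clustering tasks and then identifying new ones by pairwise comparisons appears earlier in Brunskill and Li (2013).

The probabilistic step we use is classical. It is the step that proves Markov's inequality, applied to the gap between a random variable and its upper bound, as in the "reverse Markov inequality". Our contribution is its application to CECE and the resulting sharp form of the theorem.

Other nearby work differs as follows:

1. In **explore-then-commit bandits**, regret is bounded by an expected exploration time plus an error probability times the horizon (Garivier et al., 2016). Bound (6) below has this familiar form.
2. In **identify-then-commit** algorithms the candidate models are known (Chen et al., 2022; Mutti and Tamar, 2024).
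3. Work on **latent and multi-task MDPs** analyzes other algorithms under separation assumptions (Kwon et al., 2021; Nguyen and Mehta, 2023).
4. Work on **mixtures of Markov chains** gives efficient clustering methods (Kausik et al., 2023; Lee et al., 2025). Our clustering rule is chosen only for its short analysis.

### 1.3 Paper Structure

Section 2 defines the model. Section 3 proves the main theorem and then treats a specific instance and two extensions. Section 4 gives examples showing the limits of the published statements, and Section 5 concludes. Appendices B and C are not used in the main theorem.

## 2. Contextual Markov Decision Processes

**Definition 1.** An **MDP** consists of $S$ states, $A$ actions, a transition kernel $P(y|x,a)$, a reward function $r(x)\in[0,1]$ and an initial distribution $\pi_0$.

The process starts at $x_0\sim\pi_0$. At step $t\ge1$ the learner plays $a_{t-1}$, moves to $x_t\sim P(\cdot|x_{t-1},a_{t-1})$ and receives $r_t=r(x_t)$. Policies may be randomized and may depend on the history.

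**Definition 2.** A **CMDP** with $K$ contexts is a family of $K$ MDPs that differ only in their kernels $P_1,\dots,P_K$.

We write $J_c^*(m)$ for the optimal expected reward of $m$ steps in context $c$, starting from $\pi_0$.

### 2.1 General Setup

Before each trajectory the environment selects a hidden context $c$, possibly as a function of the past. The trajectory lasts $T$ steps, where $T$ is a bounded stopping time.

## 3. Problem Definition and Solution

**Definition 3.** The **regret** of a trajectory is
$$R=J_c^*(T)-\sum_{t=1}^{T}r_t,$$
where, as in HDM, $J_c^*$ is evaluated at the realized length. For a set of trajectories, $\mathit{Regret}$ is the expected sum of their regrets.

CECE works in mini-batches of sizes $H_1,H_2,\dots$ It runs the first module below once per mini-batch, and the other three once per trajectory.

> **Alg. 1 (Cluster):** Estimate $K$ kernels from all earlier trajectories.
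>
> **Alg. 2 (Explore):** Gather data until a stopping time $T_{EC}\le T$.
>
> **Alg. 3 (Classify):** Select one of the estimated kernels.
>
> **Alg. 4 (Exploit):** Use it for the remaining $N=T-T_{EC}$ steps.

**Definition 4.** Let $\|P-Q\|=\max_{x,a}\|P(\cdot|x,a)-Q(\cdot|x,a)\|_1$. A kernel $Q$ is an **$\epsilon$-approximated model** of $P$ if $\|P-Q\|\le\epsilon$. Kernels $Q_1,\dots,Q_K$ form an **$\epsilon$-approximated CMDP** if, after relabeling, $\|P_c-Q_c\|\le\epsilon$ for every $c$.

**Assumption 1.** Given $H>H_0$ trajectories, Algorithm 1 returns an $\epsilon(H)$-approximated CMDP with probability at least $1-\delta_1(H)$.

**Assumption 2.** Given an $\epsilon$-approximated CMDP, Algorithms 2 and 3 select the model of the current context with probability at least $1-\delta_2(\epsilon)$.

**Assumption 3.** Given an $\epsilon$-approximated model of the current context, Algorithm 4 has expected regret at most $\zeta(\epsilon)$.

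The regret in Assumption 3 is that of Definition 3, applied to the steps Algorithm 4 plays:
$$R'=J_c^*(N)-\sum_{t=T_{EC}+1}^{T}r_t .$$

Fix a mini-batch $L$ with $\overline H=\sum_{i<L}H_i>H_0$, and put
$$\epsilon=\epsilon(\overline H),\quad \delta_1=\delta_1(\overline H),\quad \delta_2=\delta_2(\epsilon),\quad \zeta=\zeta(\epsilon),\quad q=(1-\delta_1)(1-\delta_2),$$
with $\delta_1,\delta_2\in[0,1]$. For a trajectory of this mini-batch, let $G$ be the event that clustering and classification both succeed. The assumptions give
$$\Pr(G)\ge q,\qquad \mathbb E[R'\mid G]\le\zeta. \tag{1}$$

If the means in the next statement vary between trajectories, they denote averages over the mini-batch. If $q=0$, terms multiplied by $q$ are zero.

**Theorem 1.** *Under Assumptions 1–3, in the $L$-th mini-batch,*
$$\mathit{Regret}\le H_L\Big(\mathbb ET-q\big(\mathbb E[N\mid G]-\zeta\big)\Big). \tag{2}$$
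*In particular, suppose that*
$$\mathbb E[N\mid G]\ge\mathbb EN, \tag{3}$$
*as happens when $N$ is constant or independent of $G$. Then the bound of HDM holds:*
$$\mathit{Regret}\le(1-\delta_1)H_L\big(\delta_2\,\mathbb ET+(1-\delta_2)(\zeta+\mathbb ET_{EC})\big)+\delta_1H_L\,\mathbb ET. \tag{4}$$

**Proof.** The quantity $m-J_c^*(m)=\min_\mu\mathbb E_c^\mu\sum_{t=1}^m(1-r_t)$, with the minimum over policies $\mu$, is nonnegative and nondecreasing in $m$. Since $T\ge N$ and rewards are nonnegative, every trajectory satisfies
$$T-R\;\ge\;N-R'\;\ge\;0 .$$
Discarding the complement of $G$ and using (1),
$$\mathbb E[T-R]\;\ge\;q\,\mathbb E[N-R'\mid G]\;\ge\;q\big(\mathbb E[N\mid G]-\zeta\big). \tag{5}$$
Summing over the mini-batch gives (2). The right side of (4) equals $H_L(\mathbb ET-q(\mathbb EN-\zeta))$, so (2) and (3) give (4). ∎

### 3.1 Discussion

The natural comparison is with the argument suggested by the shape of (4). That argument conditions on three outcomes and bounds the regret in each. It then replaces the two true failure probabilities by $\delta_1$ and $\delta_2$. Even for fixed lengths, the replacement is monotone only when $\zeta+T_{EC}\le T$, so the opposite case must be handled separately. For random lengths, each outcome also brings its own conditional means. Both arguments are elementary, but in (5) nonnegativity replaces all of these steps.

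Condition (3) does not appear in HDM's statement. It holds in all of their concrete analysis, where $T$ and $T_{EC}$ are constant. It is also the weakest condition on the joint law of lengths and success that guarantees (4). For every such law with $1\le T_{EC}\le T$ that violates (3), Example 1 constructs an instance that satisfies Assumptions 1–3 and violates (4).

The benchmark in Assumption 3 also matters. Definition 3 starts the optimal policy from $\pi_0$. If it were started from the state where exploration ends, (4) would fail even for fixed lengths (Example 2).

### 3.2 A Specific Instance

HDM illustrate their theorem with concrete modules. The clustering rates in their Lemma 1 cannot be attained by any algorithm (Example 3), so we do not claim those rates or the corollary derived from them. We prove a substitute, with different clustering and classification rules. Here $T$ and $T_{EC}$ are constant.

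**Assumption 4.** There are $\alpha,\beta\in(0,1)$, $\gamma\in[0,1]$ and $D>0$ such that:

1. For $H>H_0$, every context occurs in at least $\beta H$ of the first $H$ trajectories.
2. $\|P_c(\cdot|x,a)-P_{c'}(\cdot|x,a)\|_1\ge D$ for all $c\ne c'$ and all $x,a$.
3. Given the past and its context, a trajectory visits every state-action pair at least $n=\lceil\alpha T\rceil$ times with probability at least $1-\gamma$.

HDM take $\gamma=0$ and also require $T$ to be large. Unlike theirs, our clustering rule uses the values of $\alpha$ and $D$.

Algorithm 1 has three steps:

1. For trajectory $h$, let $\widehat P_h(\cdot|x,a)$ be the empirical law of the successors at the first $n$ visits to $(x,a)$. Use the uniform law if there are fewer visits.
2. Choose a partition $C_1,\dots,C_K$ of the trajectories and kernels $Z_1,\dots,Z_K$ that minimize the number of *uncovered* trajectories. Here $h\in C_k$ is uncovered if $\|\widehat P_h-Z_k\|\ge D/4$.
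3. Return the average $Q_k$ of $\widehat P_h$ over $C_k$, or any kernel if $C_k$ is empty.

Step 2 is a fixed-radius form of $K$-center clustering with outliers (Charikar et al., 2001).

Algorithm 2 follows any policy, for example the uniform one, for $T_{EC}$ steps.

Algorithm 3 uses Scheffé's test (see Devroye and Lugosi, 2001). Write $Q_i^t=Q_i(\cdot|x_t,a_t)$ and $f_{ij}^t=\operatorname{sign}(Q_i^t-Q_j^t)$, and set
$$\Lambda_{ij}=\sum_{t=0}^{T_{EC}-1}\Big(f_{ij}^t(x_{t+1})-\tfrac12\langle f_{ij}^t,\,Q_i^t+Q_j^t\rangle\Big).$$
It selects an $i$ with $\Lambda_{ij}>0$ for all $j\ne i$, or an arbitrary index if there is none. At most one such $i$ exists, since $\Lambda_{ji}=-\Lambda_{ij}$.

Algorithm 4 follows a Markov policy that is optimal from every state for $N$ steps of the selected model.

Let $V_c^*(m,x)$ be the optimal $m$-step value from state $x$ in context $c$. The cost of starting exploitation from an unfavorable state is
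$$\sigma=\max_{c,x}\big(J_c^*(N)-V_c^*(N,x)\big).$$

**Lemma 1.** *Under Assumption 4, for any $\delta_1\in(0,1)$, these modules satisfy Assumptions 1–3 with*
$$\begin{aligned}
\epsilon(H)&=\frac8\beta\Big(\gamma+SAe^{S-\alpha TD^2/32}\Big)+\frac{4\log(2/\delta_1)}{\beta H}+\sqrt{\frac{2\big(S+\log(2KSAH/\delta_1)\big)}{\alpha\beta TH}},\\
\delta_2(\epsilon)&=\min\big\{1,\,Ke^{-T_{EC}(D-4\epsilon)^2/8}\big\}\ \text{ if }4\epsilon<D,\text{ and }1\text{ otherwise},\\
\zeta(\epsilon)&=\sigma+T^2\epsilon .
\end{aligned}$$

The proof is in Appendix C. Substituting into (4) gives the following.

**Corollary 1.** *Under Assumption 4, if $\epsilon=\epsilon(\overline H)<D/4$, then in the $L$-th mini-batch*
$$\mathit{Regret}\le H_LTKe^{-T_{EC}(D-4\epsilon)^2/8}+H_L\big(T_{EC}+\sigma+T^2\epsilon\big)+H_LT\delta_1 .$$

The summands have separate sources:

1. The first is the cost of selecting a wrong model.
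2. The second is the cost of exploring and then planning with an inexact model.
3. The third is the cost of a clustering failure.

### 3.3 Extensions

Two further bounds need no condition on the stopping times such as (3).

First, suppose (1) holds conditionally on each value of $N$. The proof of Theorem 1 then gives $\mathbb E[T-R\mid N]\ge q(N-\zeta)$, and averaging gives (4).

Second, assume only Assumptions 1–3, and let $T\le T_{\max}$ almost surely. Every $X\ge0$ satisfies $q\,\mathbb E[X\mid G]\le\mathbb EX$. Taking $X=T_{\max}-N$ and substituting in (2) gives
$$\mathit{Regret}\le H_L\big((1-q)T_{\max}+q\zeta+\mathbb ET_{EC}\big). \tag{6}$$
For constant $T$, this differs from (4) only in that $\mathbb ET_{EC}$ is not multiplied by $q$.

## 4. Examples

**Example 1: bound (2) is tight and condition (3) is needed.** Take contexts $\{1,2\}$, states $\{1,2,\star\}$ and actions $\{0,1,2\}$. State $\star$ has reward 1 and the others have reward 0. In context $c$, from any state, action $c$ leads to $\star$ and every other action leads to state $c$. Thus $J_c^*(m)=m$, and action 0 earns nothing but reveals the context.

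Fix any joint law of $(T,T_{EC},B)$ with $T$ bounded, $1\le T_{EC}\le T$, $B\in\{0,1\}$ and $\Pr(B=1)>0$. Draw and reveal this triple at the start of each trajectory, so that both lengths are stopping times. Use these modules:

- Algorithm 1 returns the true kernels.
- Algorithm 2 plays action 0 for $T_{EC}$ steps.
- Algorithm 3 answers correctly if and only if $B=1$.
- Algorithm 4 repeats the rewarding action of the selected model.

Algorithms 3 and 4 first round each input row to its most likely successor, which recovers the true kernels whenever $\epsilon<1$. Assumptions 1–3 therefore hold with $\epsilon=1/2$, $\delta_1=0$, $\delta_2=\Pr(B=0)$ and $\zeta=0$. (For $\epsilon\ge1$, use the trivial guarantees.)

Here $R=T-N\mathbf 1_G$, so (2) is an equality. Hence (4) fails whenever (3) fails. By continuity it also fails for all sufficiently small $\delta_1>0$.

Deliberate errors are not needed. Fix $T$ and let the learner toss a fair coin. On heads it skips exploration and guesses the context uniformly. On tails it explores for all $T$ steps and answers correctly. Then $\delta_2=1/4$ and $\mathbb ET_{EC}=T/2$. The expected regret per trajectory is $3T/4$, which matches (2) and (6), whereas (4) gives $5T/8$.

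**Example 2: the benchmark in Assumption 3.** Take one known context in which the first action chooses between two absorbing states, with rewards 1 and 0. Let Algorithm 2 enter the second state and stop. Every continuation is optimal from there, so measuring Algorithm 4 from that state would give $\zeta=0$. Then (4) would bound the regret per trajectory by 1, although it equals $T$.

**Example 3: the clustering rates.** For fixed $K,S,A,\alpha,\beta,D$ and large $T$, Lemma 1 of HDM asserts
$$\epsilon(H)=O\big(e^{-\alpha TD^2}\big),\qquad \delta_1(H)=O\big(e^{-\alpha\beta HTD^2}\big). \tag{7}$$

Take states $\{0,1\}$, actions $\{0,1,2\}$, zero rewards and two alternating contexts. Action $a\in\{0,1\}$ leads to state $a$ in the first context and to $1-a$ in the second. Action 2 leads to state 1 with probability $\theta\in[1/4,1/3]$ in the first context, and surely in the second.

Every policy is optimal, so let Algorithm 4 repeat the twelve actions $00\,01\,02\,10\,11\,12$. Each repetition visits every state-action pair. For $T\ge600$, $T_{EC}\le T/2$ and $H\ge2$, Assumption 4 holds with $\gamma=0$, $\alpha=1/25$, $\beta=1/3$ and $D=2/3$.

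For $0<\epsilon\le1/24$, compare $\theta=1/4$ with $\theta=1/4+2\epsilon$. No output is an $\epsilon$-approximated CMDP for both. Indeed, the same estimate would have to be matched to the second context in both cases. The other estimate would then be within $\epsilon$ of two kernels at distance $4\epsilon$.

Each transition contributes relative entropy at most $(2\epsilon)^2/(\frac14\cdot\frac34)\le22\epsilon^2$, by the $\chi^2$ bound. The Bretagnolle–Huber inequality states that $\nu(E)+\nu'(E^c)\ge\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ for all laws $\nu,\nu'$ and events $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). By the chain rule, every algorithm therefore fails in one of the two CMDPs with probability at least $\frac14e^{-22HT\epsilon^2}$. For large $T$ this contradicts (7), whatever the value of $H\ge2$.

## 5. Conclusions and Future Work

The CECE bound follows from the pathwise inequality $T-R\ge N-R'\ge0$ and one expectation. The argument gives the published formula under (3), and a tight replacement when (3) fails. Two questions about concrete modules are not settled here:

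1. What rates does HDM's original clustering score achieve?
2. Is there a computationally efficient clustering rule with an analysis as short as that in Appendix C?

## A. List of Notations

| Notation | Meaning |
|---|---|
| $S,A,K$ | Numbers of states, actions and contexts |
| $T,\ T_{EC},\ N$ | Lengths of a trajectory, its exploration and its exploitation |
| $H_L,\ \overline H$ | Numbers of trajectories in and before mini-batch $L$ |
| $J_c^*(m),\ V_c^*(m,x)$ | Optimal $m$-step values from $\pi_0$ and from $x$ |
| $R,\ R'$ | Regrets of a trajectory and of its exploitation phase |
| $G,\ q$ | Success event and the lower bound on its probability |
| $P_c,\ Q_c$ | True and estimated kernels |
| $D$ | Separation between contexts |

## B. Useful Lemmas

**Lemma 2** (Hoeffding–Azuma; Cesa-Bianchi and Lugosi, 2006, Lemma A.7). *Let $Y_1,\dots,Y_m\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$. For $u>0$,*
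$$\Pr\Big(\sum_{t=1}^m\big(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]\big)\ge mu\Big)\le e^{-mu^2/2}.$$

**Lemma 3** (Weissman et al., 2003). *The empirical law $\hat\nu$ of $m$ independent draws from a law $\nu$ on $S$ points satisfies $\Pr(\|\hat\nu-\nu\|_1\ge u)\le e^{S-mu^2/2}$ for $u>0$.*

**Proof.** The norm is the maximum of $\langle f,\hat\nu-\nu\rangle$ over the $2^S$ sign vectors $f$. Apply Lemma 2 to each. ∎

## C. Proof of Lemma 1

**Assumption 1.** We draw the transitions in advance, as in Billingsley (1961). For each $c,j,x,a$, take an independent i.i.d. list with law $P_c(\cdot|x,a)$. The $j$-th trajectory of context $c$ reads its successors of $(x,a)$ from this list.

Let $\widetilde P_h$ be the empirical kernel of the first $n$ entries of the lists of trajectory $h$, and let $c(h)$ be its context. Call $h$ *bad* if it visits some pair fewer than $n$ times, or if $\|\widetilde P_h-P_{c(h)}\|\ge D/4$. If $h$ is not bad, then $\widehat P_h=\widetilde P_h$.

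By Lemma 3, given the past, each trajectory is bad with probability at most $p=\gamma+SAe^{S-\alpha TD^2/32}$. The number $b$ of bad trajectories therefore satisfies $\mathbb Ee^b\le(1+(e-1)p)^H\le e^{2pH}$. By Markov's inequality, with probability at least $1-\delta_1/2$,
$$b\le2pH+\log(2/\delta_1). \tag{8}$$

Let $\overline P_c$ be the average of $\widetilde P_h$ over the trajectories of context $c$. If there are $j$ of them, each row of $\overline P_c$ is the empirical law of $nj$ specified list entries. Apply Lemma 3 with a union bound over $c,x,a$ and the integers $j\in[\beta H,H]$. With probability at least $1-\delta_1/2$,
$$\max_c\|\overline P_c-P_c\|\le\sqrt{\frac{2\big(S+\log(2KSAH/\delta_1)\big)}{\alpha\beta TH}}. \tag{9}$$

Put $\lambda=2b/(\beta H)$. By (8) and (9), it suffices to show that $\|Q_c-\overline P_c\|\le2\lambda$ for all $c$, after relabeling. Any two kernels are within distance 2, so we may assume $\lambda<1$.

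The true partition with centers $P_c$ leaves at most $b$ trajectories uncovered, and hence so does the chosen one. Call a trajectory *regular* if it is covered and not bad. At most $2b<\beta H$ trajectories are irregular, so every context has a regular trajectory.

A regular $h\in C_k$ satisfies $\|P_{c(h)}-Z_k\|<D/2$. Thus no cluster contains regular trajectories of two contexts. There are $K$ contexts and $K$ clusters, so we can relabel to make the regular members of $C_c$ exactly the set $I_c$ of regular trajectories of context $c$.

Both $C_c$ and the set of all trajectories of context $c$ consist of $I_c$ and at most $2b$ others. Since $|I_c|\ge\beta H-2b$, the set $I_c$ makes up a fraction at least $1-\lambda$ of each. Let $M_c$ be the average of $\widehat P_h=\widetilde P_h$ over $I_c$. Then $Q_c$ and $\overline P_c$ each have the form $(1-\lambda)M_c+\lambda U$ for some kernel $U$. Their distance is therefore at most $2\lambda$.

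**Assumption 2.** Condition on the past and on the current context $c$, and suppose $\|Q_i-P_i\|\le\epsilon<D/4$ for all $i$. For $j\ne c$, given the history through $a_t$, the $t$-th summand of $\Lambda_{cj}$ has mean
$$\big\langle f_{cj}^t,\,P_c(\cdot|x_t,a_t)-Q_c^t\big\rangle+\tfrac12\|Q_c^t-Q_j^t\|_1\;\ge\;-\epsilon+\tfrac12(D-2\epsilon)=\tfrac12(D-4\epsilon).$$
Lemma 2, applied to the variables $-f_{cj}^t(x_{t+1})$, gives $\Pr(\Lambda_{cj}\le0)\le e^{-T_{EC}(D-4\epsilon)^2/8}$. A union bound over $j$ gives $\delta_2(\epsilon)$.

**Assumption 3.** We use the simulation argument that goes back to Kearns and Singh (2002). Fix a Markov policy. Let $\Delta_m$ be the largest absolute difference, over states, between its values under $P_c$ and $Q_c$ with $m$ steps remaining.

The means of a $[0,m]$-valued function under two laws at $L_1$ distance at most $\epsilon$ differ by at most $m\epsilon/2$. The Bellman recursion therefore gives $\Delta_m\le\Delta_{m-1}+m\epsilon/2$. Since $\Delta_0=0$, we get $\Delta_N\le N(N+1)\epsilon/4\le T^2\epsilon/2$.

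Apply this to the optimal policies of $P_c$ and of $Q_c$. Given the history up to classification, with $Q_c$ selected, Algorithm 4 earns in expectation at least
$$V_c^*(N,x_{T_{EC}})-T^2\epsilon\;\ge\;J_c^*(N)-\sigma-T^2\epsilon .$$
This gives $\zeta(\epsilon)=\sigma+T^2\epsilon$. ∎
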